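\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{definition*}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\gY}{\mathcal{Y}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\rd}{\mathrm{read}}
\newcommand{\agg}{\mathrm{agg}}
\newcommand{\cont}{\mathrm{cont}}

\title{Which Mixers Admit Flash Inference?\\ A Classification of Convolutional Mixers with Invertible Contributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flash Inference decodes any query-independent mixer with an associative aggregator quickly, provided that its tiles can be computed quickly. For sums, the FFT does this. We ask which other mixers qualify, among those whose contributions are invertible and depend on one input and one filter tap. To each such mixer we attach a group $N$, its \emph{interaction group}. When the state and the alphabets are finite, the mixer is computationally equivalent to convolution over $N$. Exact inference on $L$ tokens then takes near-linear time if $N$ is abelian, time $L^{2-\Omega(1/k)}$ if $N$ is nilpotent of class $k$, and time $L^2/2^{(\log L)^{\Omega(1)}}$ if $N$ is solvable. Conversely, every nonabelian $N$ is as hard as multiplying $\sqrt L\times\sqrt L$ matrices modulo a prime, and the saving of order $1/k$ is optimal under the hyperclique hypothesis. Under randomized SETH, the mixer is truly subquadratic if and only if $N$ is nilpotent. We also treat real linear recurrences whose invertible transitions depend on the token and the lag with finite separation rank. For exact division-free algorithms, and again under randomized SETH, these are truly subquadratic if and only if $N$ is unipotent.
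\end{abstract}

\section{Introduction}
Attention costs quadratic time in the sequence length $L$, and two families of replacements avoid this cost in different ways. Long convolution sequence models (LCSMs) such as Hyena~\cite{hyena} weight each past input by an arbitrary function of its lag and add the results. Linear recurrences such as Mamba~\cite{mamba} compose transitions chosen by the inputs. The first family has arbitrary long filters. The second can track state when its transitions are rich enough~\cite{merrill,grazzi}.

The Flash Inference framework of Oncescu, Purandare, Idreos and Kakade~\cite{flash} is general enough to hold both. It allows any associative aggregator, commutative or not, and reduces autoregressive inference to a black-box algorithm for square tiles of contributions. Its authors propose designing new architectures to fit it. Fitting the framework helps only if a fast tile algorithm exists, however, and the only one they exhibit is the FFT for sums. The design question is therefore which mixers have fast tiles.

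We answer this question for invertible contributions. The aggregator alone does not decide it. For example, let inputs be permutations of three objects, aggregated by composition. If each filter tap is a permutation that multiplies the input it meets, inference takes near-linear time. If each tap is a bit that keeps or drops the input, inference needs essentially quadratic time under the randomized Strong Exponential Time Hypothesis (SETH). The cost is governed by the state changes that the input and the filter can cause only \emph{jointly}. These form a group $N$, and Table~\ref{tab} shows how its structure sets the running time.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Interaction group $N$ & Exact inference & Obstacle to improvement\\
\midrule
abelian & $\Ot(L)$ & output size\\
nilpotent of class $2$ & $\Ot(L^{3/2})$ & $\sqrt L\times\sqrt L$ matrix multiplication\\
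nilpotent of class $k\ge3$ & $\Ot(L^{2-1/(11k)})$ & exponent $\ge\max\{\frac65,2-\frac4{k+1}\}$ (hyperclique hypothesis)\\
solvable, not nilpotent & $L^2/2^{(\log L)^{\Omega(1)}}$ & exponent $2$ (randomized SETH)\\
not solvable & $O(L^2)$ & saving all polylogarithms speeds up Formula-SAT\\
\bottomrule
\end{tabular}
\caption{The classification for finite state and finite alphabets (Theorem~\ref{thm:main}). Constants depend on the mixer.}
\label{tab}
\end{table}

This paper contributes the following.
\begin{itemize}
\item \textbf{A normal form.} Every mixer in this class is an $N$-valued convolution placed between a scan of the filter and a scan of the input (Proposition~\ref{prop:normal}). In the finite case the mixer can also simulate \emph{every} $N$-valued convolution (Lemma~\ref{lem:sim}). Thus the invariant classifies each individual mixer, not just the worst mixer for a given aggregator.
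\item \textbf{New tile algorithms.} We give exact subquadratic algorithms for noncommutative aggregation whenever $N$ is finite and solvable, with a polynomial saving when it is nilpotent.
\item \textbf{Conditional lower bounds} for each row of Table~\ref{tab} after the first. They apply already to the training-time forward pass.
\item \textbf{A real-valued counterpart} for linear recurrences with invertible, lag-dependent transitions (Theorem~\ref{thm:real}). Its lower bounds concern exact division-free algorithms. For transitions that can be undone, such as reflections, they also cover arbitrary approximate algorithms.
\end{itemize}

\section{Setting and Related Work}
\subsection{Notations and Definitions}
Time is measured on a word RAM with $\Theta(\log L)$-bit words. The notation $\Ot$ hides polylogarithmic factors, and constants may depend on the mixer. A randomized algorithm must return its whole output correctly with probability $2/3$; we amplify this by repetition without comment. \emph{Truly subquadratic} means time $O(L^{2-\delta})$ for some $\delta>0$.

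In a group we write $[g,h]=g^{-1}h^{-1}gh$ and $[g_1,\dots,g_k]=[[g_1,\dots,g_{k-1}],g_k]$. A group is \emph{nilpotent of class at most $k$} if all such commutators of length $k+1$ are trivial. Class at most $1$ means abelian. A group of class exactly $k$ has nontrivial commutators of every length up to $k$, and a non-nilpotent group has them of every length.

\subsection{Group Mixers}
A \emph{group mixer} consists of an input alphabet $\gY$, a filter alphabet $\gP$, a \emph{table} $c:\gY\times\gP\to G$ whose values generate a group $G$, and a function $\rd$ on $G$. On input $y_1,\dots,y_L$ and filter $\rho_0,\dots,\rho_{L-1}$, its output at position $t$ is $\rd(z_t)$, where
\begin{equation}\label{eq:mixer}
z_t=c(y_1,\rho_{t-1})\,c(y_2,\rho_{t-2})\cdots c(y_t,\rho_0).
\end{equation}
This is contribution-based and query-independent in the sense of properties P.1 and P.2 of~\cite{flash}, with $\agg$ the group product and $\cont(y,i,t)=c(y_i,\rho_{t-i})$. An LCSM has $G=(\R^D,+)$ and $c(y,\rho)=y\odot\rho$. A recurrence with invertible transitions has a table that ignores $\rho$.

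The mixer is \emph{finite} if $\gY$, $\gP$ and $G$ are finite. It is \emph{reduced} if for all $x\ne x'$ in $G$ there are $g,g'\in G$ with $\rd(gxg')\ne\rd(gx'g')$. Indistinguishability in all such contexts is a congruence on $G$. Passing to the quotient makes any mixer reduced without changing its outputs.

\subsubsection{The Inference Problem}
In a \emph{forward pass}, $y$ and $\rho$ are given and all outputs are required. In \emph{inference}, $\rho$ is given and $y_{t+1}$ is revealed only after output $t$. Costs are worst-case over $y$ and $\rho$. An inference algorithm is in particular a forward-pass algorithm.

The main theorem of~\cite{flash} goes the other way. For $L=2^P$, it performs inference with $O(L)$ calls to $\cont$, $\agg$ and $\rd$, together with $2^{P-1-q}$ tiles of side $2^q$ for each $0\le q<P$. A tile of side $U$ asks for the aggregated contribution of $y_{[i-U+1,i]}$ to each of the next $U$ positions. Suppose there is a \emph{blank} input letter whose contributions are all $1$. Then a tile is the second half of a forward pass of length $2U$ on an input padded with blanks. If such a pass, returning the elements $z_t$ themselves, costs $T(2U)$, then inference costs
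\begin{equation}\label{eq:flash}
O\Big(\sum_{q<P}2^{P-q}\,T(2^{q+1})\Big).
\end{equation}
For all our bounds $T$, this is $O(T(L)\log L)$.

\subsubsection{Previous Work}
Near-linear inference for sums is due to~\cite{flash,futurefill} and rests on relaxed multiplication~\cite{vdh}. Convolutions with other aggregators go back to Fischer and Paterson~\cite{fp}. Particular cases, such as min-witness convolution and text-to-pattern Hamming distance, have seen recent progress~\cite{fjx,hamming}. We know of no earlier classification of the products~\eqref{eq:mixer}.

The complexity of a \emph{single} product has been classified algebraically in several models, including circuits~\cite{barrington,bt}, programs over groups~\cite{bst} and multiparty communication~\cite{rtt}; see~\cite{ls} for recent work on quantum queries. The closest precedent is~\cite{rtt}, where nilpotency class also sets the cost. Our problem is different because each product is easy, and the issue is whether $L$ shifted products can share work.

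Several of our tools are borrowed. Commutators serve as AND gates in~\cite{barrington,bst}. Batch evaluation of polynomials by rectangular matrix multiplication is from~\cite{acc}, and the Formula-SAT barrier is from~\cite{ahvw}. Our matrix multiplication reduction is in the spirit of Indyk's reduction to Hamming distances (see~\cite{gu}). The definition of $N$ imitates the term condition of commutator theory~\cite{fm}. The normal form extends the division by cumulative gates used in gated linear attention~\cite{gla}.

\section{Fast Inference for Group Mixers}
\subsection{The Interaction Group}
For words $u\in\gY^m$ and $w\in\gP^m$, put $C(u,w)=c(u_1,w_1)\cdots c(u_m,w_m)$. The \emph{square} of four words $u,u',w,w'$ of equal length is
\[
\big(C(u,w),\ C(u,w'),\ C(u',w),\ C(u',w')\big)\in G^4 .
\]
Concatenating words multiplies their squares.

\begin{definition*}
Let $Q\le G^4$ be the subgroup generated by the squares of single letters. The \emph{interaction group} of $c$ is
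\[
N=\{g\in G:(1,1,1,g)\in Q\}.
\]
\end{definition*}

The group $Q$ contains $(g,g,g,g)$ for every $g\in G$, so $N$ is normal in $G$. For a finite mixer, $N$ can be computed by closing the letter squares under multiplication. The next lemma says that modulo $N$, the input and the filter act separately. Fix any letters $y_*\in\gY$ and $\rho_*\in\gP$, and put $c_*=c(y_*,\rho_*)$.

\begin{lemma}\label{lem:sep}
For all words $u,w$ of length $m$, we have $C(u,w)\equiv C(y_*^m,w)\,c_*^{-m}\,C(u,\rho_*^m)\pmod N$.
\end{lemma}
\begin{proof}
Let $x=(x_1,x_2,x_3,x_4)$ be the square of $y_*^m,u,\rho_*^m,w$. Repeating one or both of the constant words shows that $(x_1,x_2,x_1,x_2)$, $(x_1,x_1,x_1,x_1)$ and $(x_1,x_1,x_3,x_3)$ are squares too. Multiply the first, the inverse of the second, and the third. The result is $(x_1,x_2,x_3,x_2x_1^{-1}x_3)\in Q$. It agrees with $x$ in the first three coordinates, so $x_4\equiv x_2x_1^{-1}x_3\pmod N$.
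\end{proof}

\paragraph{Examples.}
\begin{itemize}
\item If $c$ ignores the filter, the last two coordinates of every element of $Q$ agree. Hence $N=1$, whatever $G$ is.
\item If $c(y,\rho)=y^\rho$ with $y\in G$ and $\rho\in\{0,1\}$, then $(1,1,1,y)$ is a square and $N=G$.
\item If $c(y,\rho)=y\rho$ with $y,\rho\in G$, then $N=[G,G]$. Indeed, the commutator of the squares $(1,1,y,y)$ and $(1,\rho,1,\rho)$ is $(1,1,1,[y,\rho])$. Conversely, all of $Q$ satisfies $x_1x_4\equiv x_2x_3$ modulo $[G,G]$.
\end{itemize}
For the symmetric group on three objects, the second example is not nilpotent and the third is abelian. This gives the contrast in the introduction.

\subsection{The Proposed Algorithm}
Define one scan of the input and one of the filter, with $S_0=R_0=1$:
\begin{equation}\label{eq:scans}
S_i=c(y_1,\rho_*)\cdots c(y_i,\rho_*),\qquad
R_s=c(y_*,\rho_{s-1})\cdots c(y_*,\rho_0)\,c_*^{-s}.
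\end{equation}
Enlarge the letters to $\hat y_i=(S_{i-1},y_i,S_i)$ and $\hat\rho_s=(R_{s+1},\rho_s,R_s)$, and set
\begin{equation}\label{eq:hatc}
\hat c(\hat y_i,\hat\rho_s)=S_{i-1}\,R_{s+1}^{-1}\,c(y_i,\rho_s)\,R_s\,S_i^{-1}.
\end{equation}

\begin{proposition}[Normal form]\label{prop:normal}
For every group mixer and all $i\le t$, the element $\hat c(\hat y_i,\hat\rho_{t-i})$ lies in $N$, and
\[
z_t=R_t\cdot\hat c(\hat y_1,\hat\rho_{t-1})\cdots\hat c(\hat y_t,\hat\rho_0)\cdot S_t .
\]
\end{proposition}
\begin{proof}
Let $D_i=c(y_{i+1},\rho_{t-i-1})\cdots c(y_t,\rho_0)$. Lemma~\ref{lem:sep} gives $D_i\equiv R_{t-i}S_i^{-1}S_t\pmod N$. Substituting this in $D_{i-1}=c(y_i,\rho_{t-i})D_i$ gives $\hat c(\hat y_i,\hat\rho_{t-i})\equiv1\pmod N$. The product of these elements telescopes to $R_t^{-1}z_tS_t^{-1}$.
\end{proof}

For a finite mixer the enlarged alphabets are finite. We redefine $\hat c$ to be $1$ on any pair of letters where~\eqref{eq:hatc} is outside $N$; such pairs never meet. We also add a blank letter to each alphabet. Algorithm~\ref{alg} applies the tiling of~\cite{flash} to this $N$-valued table.

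\begin{algorithm}[ht]
\caption{Flash Inference for a group mixer, $L=2^P$}
\label{alg}
\begin{algorithmic}[1]
\STATE Compute $R_0,\dots,R_L$ and $\hat\rho$. Set $S_0=1$ and $\hat z_1=\dots=\hat z_L=1$
\FOR{$i\leftarrow1$ \textbf{to} $L$}
\STATE Receive $y_i$, set $S_i=S_{i-1}\,c(y_i,\rho_*)$, and form $\hat y_i$
\STATE Set $\hat z_i\leftarrow\hat z_i\,\hat c(\hat y_i,\hat\rho_0)$ and output $\rd(R_i\,\hat z_i\,S_i)$
\IF{$i<L$}
\STATE Let $U$ be the largest power of $2$ dividing $i$
\STATE Multiply $\hat z_{[i+1,i+U]}$ on the right by the $\hat c$-tile of $\hat y_{[i-U+1,i]}$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Computing the Tiles}
By~\eqref{eq:flash}, it remains to compute forward passes of $N$-valued tables. We use two primitives, both proved in Appendix~\ref{app}. The first generalizes convolution to ordered tuples of positions.

\begin{lemma}\label{lem:iter}
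Fix $k\ge1$. Over any commutative ring, let $f^1,\dots,f^k$ be sequences supported on one interval of length $L$, and let $g^1,\dots,g^k$ be supported on another. The \emph{iterated convolution of order $k$},
\[
I_t=\sum_{i_1<\dots<i_k}\ \prod_{r=1}^k f^r_{i_r}\,g^r_{t-i_r},
\]
can be computed for all $t$ with $\Ot(L^{2-1/k!})$ additions, subtractions and multiplications.
\end{lemma}

For the second primitive, describe an input word $u$ and a filter word $w$ of length $W$ by the bits $x_{j,y,\rho}=\mathbf 1[u_j=y]\,\mathbf 1[w_j=\rho]$.

\begin{lemma}\label{lem:block}
Consider a finite table with blanks, and let $W\le L^{1/11}$. Suppose we are given $O(1)$ polynomials in these bits, each a sum of at most $(L/W)^{0.1}$ monomials, from whose integer values $C(u,w)$ can be found in $O(1)$ time. Then a forward pass takes time $\Ot(L^2/W)$.
\end{lemma}

\begin{proposition}\label{prop:upper}
Let a table on finite alphabets take values in a finite group $N$. If $N$ is nilpotent of class at most $k$, all $z_t$ can be computed in time $\Ot(L^{2-\delta_k})$, where
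\[
\delta_k=\max\{1/k!,\ 1/(11k)\}.
\]
If $N$ is solvable, they can be computed in time $O(L^2/2^{(\log L)^{\varepsilon}})$ for some $\varepsilon>0$.
\end{proposition}
\begin{proof}
Let $N$ have class at most $k$. By Th\'erien's theorem~\cite{therien}, there is a modulus $m$ such that the product of a word over $N$ is determined by the numbers, modulo $m$, of occurrences of the words of length at most $k$ as subsequences. A fixed table thus recovers the product from these counts.

For the word in~\eqref{eq:mixer}, each count is a sum of $O(1)$ iterated convolutions of indicator sequences, one for each choice of input and filter letters that produces the subsequence. Lemma~\ref{lem:iter} over $\Z/m\Z$ gives time $\Ot(L^{2-1/k!})$. Alternatively, on words of length $W$ each count is a sum of $O(W^k)$ monomials. Taking $W$ to be a small constant times $L^{1/(11k)}$ makes this number at most $L^{1/11}\le(L/W)^{0.1}$. Lemma~\ref{lem:block} then gives time $\Ot(L^{2-1/(11k)})$.

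Now let $N$ be solvable. For each $g\in N$, the predicate $C(u,w)=g$ has uniform polynomial-size $\mathrm{ACC}^0$ circuits~\cite{barrington,bt}. By the Beigel--Tarui theorem~\cite{beigel}, in the algorithmic form stated in~\cite{acc}, such a circuit can be converted to a sum of monomials and a table mapping the value of the sum to the output. The number of monomials and the conversion time are at most $2^{(\log W)^{K}}$ for a constant $K\ge1$. Apply Lemma~\ref{lem:block} with $\log W=\lfloor(\log L)^{1/(2K)}\rfloor$, and take $\varepsilon=1/(3K)$.
\end{proof}

\section{The Classification}
\subsection{Hardness Assumptions}
We use two standard hypotheses, both for randomized algorithms.
\begin{enumerate}[label=\textbf{H.\arabic*}]
\item\label{h:ov} \textbf{Orthogonal vectors.} For every $\varepsilon>0$ there is a $K$ such that time $O(n^{2-\varepsilon})$ does not suffice to decide whether two lists of $n$ vectors in $\{0,1\}^{\lceil K\log n\rceil}$ contain an orthogonal pair. This follows from randomized SETH~\cite{ov}.
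\item\label{h:hc} \textbf{Hyperclique.} For no $K\ge4$ and $\varepsilon>0$ can a $K$-clique in a $3$-uniform hypergraph on $\nu$ vertices be detected in time $O(\nu^{K-\varepsilon})$~\cite{lvw}.
\end{enumerate}

\subsection{Main Result}
\begin{theorem}\label{thm:main}
Fix a reduced finite group mixer with interaction group $N$. Exact inference takes deterministic time
\begin{enumerate}[label=(\alph*)]
\item $\Ot(L)$ if $N$ is abelian;
\item $\Ot(L^{2-\delta_k})$ if $N$ is nilpotent of class $k$;
\item $O(L^2/2^{(\log L)^\varepsilon})$, for some $\varepsilon>0$, if $N$ is solvable.
\end{enumerate}
Conversely, suppose that the forward pass takes randomized time $O(L^\theta)$, where $\theta\ge1$.
\begin{enumerate}[label=(\alph*),start=4]
\item If $N$ is not abelian, then for some prime $p$, two $n\times n$ matrices over $\F_p$ can be multiplied in randomized time $O(n^{2\theta})$.
\item If $N$ is nilpotent of class $k\ge3$, then $\theta\ge\max\{6/5,\ 2-4/(k+1)\}$ under~\ref{h:hc}.
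\item If $N$ is not nilpotent, then $\theta\ge2$ under~\ref{h:ov}, even if the filter may first be preprocessed in polynomial time.
\end{enumerate}
Finally:
\begin{enumerate}[label=(\alph*),start=7]
\item Suppose that $N$ is not solvable and that the forward pass takes randomized time $O(L^2/\log^KL)$ for every $K$. Then for every $K$, satisfiability of Boolean formulas with $m$ variables and size $m^K$ can be decided in randomized time $O(2^m/m^K)$.
\end{enumerate}
\end{theorem}

In particular, under randomized SETH, such a mixer is truly subquadratic if and only if $N$ is nilpotent. The lower bounds rest on the following converse to the normal form.

\begin{lemma}[Simulation]\label{lem:sim}
Fix a reduced finite group mixer, and let $c'$ be any table on finite alphabets with values in its interaction group $N$. The products $z'_1,\dots,z'_L$ of $c'$ can be computed with $O(1)$ forward passes of the mixer, each of length $O(L)$, and $O(L)$ further time. The filters used depend only on the filter of $c'$.
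\end{lemma}
\begin{proof}
Squares are closed under multiplication and $G^4$ is finite, so every element of $Q$ is the square of four nonempty words. Each $g\in N$ therefore has a \emph{switch}: words $u^0,u^1,w^0,w^1$ of equal length with
\[
C(u^x,w^{x'})=g^{xx'}\qquad(x,x'\in\{0,1\}).
\]
List all pairs $(a',b')$ of letters of $c'$, and fix a switch for each $c'(a',b')$. Encode an input letter $a$ by the concatenation $U(a)$ of the words $u^{\mathbf 1[a=a']}$ of these switches. Encode a filter letter $b$ by the concatenation $V(b)$ of the words $w^{\mathbf 1[b=b']}$. All encodings have the same length, and $C(U(a),V(b))=c'(a,b)$.

It remains to recover products through $\rd$. Given $h\in G$, choose words with $C(p,q)=h$ and $C(\bar p,\bar q)=h^{-1}$. Use the following input and filter, where the filter is written with lag $0$ at the right end:
\[
p\,U(y'_1)\ \bar p\,p\,U(y'_2)\ \bar p\,p\,U(y'_3)\cdots
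\qquad\text{and}\qquad
\cdots\bar q\,q\,V(\rho'_1)\ \bar q\,q\,V(\rho'_0).
\]
At the position where $U(y'_t)$ ends, each $U(y'_i)$ is aligned with $V(\rho'_{t-i})$, each $p$ with a $q$, and each $\bar p$ with a $\bar q$. The output there is $\rd(hz'_t)$.

For $g,g'\in G$, apply this construction to the $N$-valued table $g'^{-1}c'g'$ with $h=gg'$. The output is $\rd(gz'_tg')$. Since the mixer is reduced, these $|G|^2$ values determine $z'_t$.
\end{proof}

Next we turn forward passes into searches over pairs. Let $\Pi(\alpha,\beta)\in\{0,1\}$ be a predicate on two lists. A \emph{program of length $\ell$} for $\Pi$ consists of an element $\gamma\in N\setminus\{1\}$ and words $U(\alpha)\in N^\ell$, $V(\beta)\in\{0,1\}^\ell$ such that
\[
\prod_{r=1}^{\ell}U(\alpha)_r^{\,V(\beta)_r}=\gamma^{\Pi(\alpha,\beta)} .
\]

\begin{lemma}\label{lem:pairs}
\begin{enumerate}[label=(\roman*)]
\item Given a program of length $\ell$ on lists of size at most $n$, one forward pass of length $2n\ell$ for the table $(g,x)\mapsto g^x$ detects a pair satisfying $\Pi$. It succeeds with probability at least $1/2$ and has no false positives. The filter depends only on the words $V(\beta)$.
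\item Suppose $[g_1,\dots,g_k]\ne1$ in $N$. Suppose also that $\Pi=\Pi_1\wedge\dots\wedge\Pi_k$, where each $\Pi_r$ depends on one of its two arguments only through a label from a set of size $D$. Then $\Pi$ has a program of length $O(2^kD)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Take the input $U(\alpha_1)U(\alpha_2)\cdots$, padded with identities. Independently replace each block by identities with probability $1/2$. Set $\rho_{j\ell-r}=V(\beta_j)_r$ for $1\le r\le\ell$, and set all other taps to $0$. Then $z_{T\ell}=\gamma^{e}$, where $e$ counts the surviving $i$ with $\Pi(\alpha_i,\beta_{T+1-i})=1$. If no pair satisfies $\Pi$, all these outputs are $1$. If $\Pi(\alpha_i,\beta_j)=1$, toggling block $i$ multiplies $z_{(i+j-1)\ell}$ by $\gamma^{\pm1}$. That output therefore differs from $1$ with probability at least $1/2$.

(ii) For any $g\in N$ we can produce $g^{\Pi_r(\alpha,\beta)}$ with one position for each label $\lambda$. If the label belongs to $\beta$, use the input letter $g^{\Pi_r(\alpha,\lambda)}$ and the tap $\mathbf 1[\beta\text{ has label }\lambda]$. If it belongs to $\alpha$, use the input letter $g^{\mathbf 1[\alpha\text{ has label }\lambda]}$ and the tap $\Pi_r(\lambda,\beta)$. The commutator $[g_1^{\Pi_1},\dots,g_k^{\Pi_k}]$ is a product of $O(2^k)$ such factors with $g=g_r^{\pm1}$. It equals $\gamma=[g_1,\dots,g_k]$ when $\Pi=1$, and it equals $1$ otherwise.
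\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Parts (a)--(c) follow from Propositions~\ref{prop:normal} and~\ref{prop:upper} and from~\eqref{eq:flash}. In (c), a smaller $\varepsilon$ absorbs the extra logarithm. For the other parts, Lemma~\ref{lem:sim} lets us assume the given time bound for any fixed $N$-valued table.

\emph{Part (d).} Choose $g,h\in N$ with $\gamma=[g,h]\ne1$, and a prime $p$ dividing the order of $\gamma$. Every matrix over $\F_p$ is a sum of $p-1$ zero-one matrices, so it suffices to multiply $X,Y\in\{0,1\}^{n\times n}$ modulo $p$. Index the rows of $X$ by residues modulo $n$. Add a zero column to $Y$, and index its columns by residues modulo $n+1$.

Use input letters $(f,j)\in N\times\{1,2\}$, taps $(x_1,x_2)\in\{0,1\}^2$, and contribution $f^{x_j}$. The filter consists of two combs:
\[
\rho_s=\big(\mathbf 1[n\mid s],\ \mathbf 1[n+1\mid s]\big).
\]
For each $i=1,\dots,n$, the input has four consecutive segments of lengths $n,n+1,n,n+1$. According to its segment, the absolute position $\tau$ holds
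\[
(g^{-X_{\tau,i}},1),\qquad(h^{-Y_{i,\tau}},2),\qquad(g^{X_{\tau,i}},1),\qquad(h^{Y_{i,\tau}},2).
\]
Append $n(n+1)$ identity letters, and let $t$ be one of their positions. In each segment the filter selects exactly one position, the one congruent to $t$ modulo the segment length. Hence
\[
z_t=\prod_{i=1}^n\big[g^{X_{t,i}},h^{Y_{i,t}}\big]=\gamma^{(XY)_{t\bmod n,\ t\bmod(n+1)}} .
\]
By the Chinese remainder theorem every entry of $XY$ occurs. The length is $O(n^2)$.

\emph{Part (e).} Let $k\ge4$ and $m=\lfloor k/2\rfloor$. To detect a $2m$-clique, let both lists consist of the ordered $m$-tuples of distinct vertices. For each $j\le m$ use two predicates: that $\alpha\cup\{\beta_j\}$ is a clique on $m+1$ vertices, and that $\beta\cup\{\alpha_j\}$ is one. Every triple in $\alpha\cup\beta$ has at most one vertex on one of the two sides. So the conjunction of these $2m$ predicates says that $\alpha\cup\beta$ is a $2m$-clique. Each label is a vertex, and Lemma~\ref{lem:pairs} gives length $O(\nu^{m+1})$. Under~\ref{h:hc} we get $\theta\ge2m/(m+1)\ge2-4/(k+1)$.

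For $k\ge3$, let both lists consist of the hyperedges. For each of the three pairs of vertices in $\alpha$, require that the pair and $\beta$ form a clique on five vertices. The conjunction says that $\alpha\cup\beta$ is a $6$-clique. There are $\nu^2$ labels, so the length is $O(\nu^5)$ and $\theta\ge6/5$.

\emph{Part (f).} Suppose a pass takes time $O(L^{2-\delta})$ after $O(L^\kappa)$ preprocessing, where $0<\delta\le1$ and $\kappa\ge2$. Take an orthogonal vectors instance of dimension $\lceil K\log n\rceil$, and put $m=\lceil n^{1/(2\kappa)}\rceil$. Fix a constant $k\ge8\kappa K/\delta$ and split the coordinates into $k$ nearly equal groups. Orthogonality is the conjunction of orthogonality on the groups. Each of these predicates has $O(n^{K/k})=O(m^{\delta/4})$ labels. Since $N$ is not nilpotent, Lemma~\ref{lem:pairs}(ii) applies for this $k$.

Split each list into parts of size $m$, and apply Lemma~\ref{lem:pairs}(i) to every pair of parts, with $O(\log n)$ repetitions. Each pass has length $L=O(m^{1+\delta/4})$ and costs $O(m^{2-\delta/2})$. There are $O(n/m)$ distinct filters, so preprocessing costs $\Ot(nL^\kappa)=\Ot(n^{13/8})$. The total time is $\Ot(n^{2-\delta/(4\kappa)})$. The exponent does not depend on $K$, contradicting~\ref{h:ov}.

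\emph{Part (g).} We use Barrington's theorem for a non-solvable group~\cite{barrington}. It converts a formula, in polynomial time, into a polynomially long list of instructions. Each instruction reads one variable $x$ and emits one of two elements $g_0,g_1\in N$ accordingly. The product is a fixed $\gamma\ne1$ on satisfying assignments and $1$ on the others.

Let $\alpha$ and $\beta$ assign the two halves of the variables. An instruction reading $\alpha$ becomes the input letter $g_x$ with tap $1$. An instruction reading $\beta$ becomes the letters $g_0,g_1$ with taps $1-x,x$. This is a program, so Lemma~\ref{lem:pairs}(i) decides satisfiability with $L=2^{m/2}m^{O(1)}$. Since $\log L=\Theta(m)$, a large enough power of the logarithm gives the claim.
\end{proof}

\section{Linear Recurrences with Real Weights}
We now turn to the aggregator used in linear recurrent models, composition of affine maps. An input is $y_i=(a_i,v_i)$ and a tap is $\rho_s=(b_s,\sigma_s)$. Here $v_i,\sigma_s\in\R^d$ are row vectors, and the \emph{gate letters} $a_i,b_s$ come from arbitrary sets. Fix transitions $A(a,b)\in\mathrm{GL}_d(\R)$. Output $t$ is the final state of the recurrence $h\leftarrow hA(a_i,b_{t-i})+v_i\odot\sigma_{t-i}$, started at $0$ and run for $i=1,\dots,t$:
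\begin{equation}\label{eq:linear}
h_t=\sum_{i=1}^t(v_i\odot\sigma_{t-i})\,A(a_{i+1},b_{t-i-1})\cdots A(a_t,b_0).
\end{equation}
With $A=I$ this is an LCSM. With $\sigma=\mathbf 1$ and $A$ independent of $b$, it is a selective linear recurrence. Let $Q_A$ and $N_A$ be the groups $Q$ and $N$ of the table $A$.

We say that $A$ has \emph{finite separation rank} if each entry is a fixed finite sum of products $\phi(a)\psi(b)$. We call $N_A$ \emph{unipotent} if $(g-I)^d=0$ for all $g\in N_A$. We call $A$ \emph{undoable} if every element of $Q_A$ is the square of four words. This holds if the transitions generate a finite group. It also holds if there are maps $a\mapsto\bar a$ and $b\mapsto\bar b$ with $A(\bar a,\bar b)=A(a,b)^{-1}$. Reflections are an example, as are planar rotations through the angle $ab$ for $a,b\in\R$.

A \emph{ring algorithm} is a word RAM program with additional real registers. Into these it may load coordinates of $v_i$ and $\sigma_s$, finitely many fixed constants, and the values of finitely many fixed functions of a pair $(a_i,b_s)$. It adds, subtracts and multiplies them at unit cost, but never divides by them or branches on them. Its outputs are exact. Convolution takes $\Ot(L)$ time in this model~\cite{ck}.

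\begin{theorem}\label{thm:real}
Fix $d$ and $A$.
\begin{enumerate}[label=(\alph*)]
\item If $N_A=1$, then~\eqref{eq:linear} reduces to matrix scans and $d^3$ scalar convolutions, and inference has a ring algorithm with time $\Ot(L)$.
\item If $N_A$ is unipotent and $A$ has finite separation rank, inference has a ring algorithm with time $\Ot(L^{2-1/d!})$.
\item If $N_A\ne1$, a ring algorithm for the forward pass with time $O(L^\theta)$, $\theta\ge1$, yields randomized $O(n^{2\theta})$-time matrix multiplication over some prime field.
\item If $N_A$ is not unipotent, then under~\ref{h:ov} the forward pass has no truly subquadratic ring algorithm.
\end{enumerate}
If $A$ is undoable, (c) and (d) also hold for all randomized word RAM algorithms with additive error $o(1)$, already on fixed finite sets of letters.
\end{theorem}

For example, a scalar gate has $N_A=1$ exactly when it factors as $\phi(a)\psi(b)$. Any other nonvanishing scalar gate, such as $\mathrm{sigmoid}(a+b)$, falls under (d).

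\begin{proof}
\emph{Part (a).} Form the scans~\eqref{eq:scans} for the table $A$. Their inverses are products of inverses of single transitions, which can be loaded. Lemma~\ref{lem:sep} now holds with equality, so
\[
h_t=\Big(\sum_{i=1}^t(v_i\odot\sigma_{t-i})\,R_{t-i}\,S_i^{-1}\Big)S_t .
\]
Coordinate $m$ of the bracket is the sum, over $j$ and $l$, of the convolution of $v_{i,j}(S_i^{-1})_{l,m}$ with $\sigma_{s,j}(R_s)_{j,l}$. The first sequence is available online and the second is known in advance. Apply~\eqref{eq:flash}.

\emph{Part (b).} View~\eqref{eq:linear} as a group mixer with table
\[
c\big((a,v),(b,\sigma)\big)=\begin{pmatrix}A(a,b)&0\\ v\odot\sigma&1\end{pmatrix},
\]
where $\rd$ returns the lower left block. Taking the upper left block is a homomorphism that sends squares to squares. So it maps the interaction group $N$ of $c$ into $N_A$, and every element of $N$ is unipotent. By Kolchin's theorem~\cite{kolchin}, a group of unipotent matrices is conjugate to a group of unitriangular matrices. Hence any product of $d+1$ matrices $g-I$ with $g\in N$ is zero.

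Put $E_{t,i}=\hat c(\hat y_i,\hat\rho_{t-i})-I$. The middle factor in Proposition~\ref{prop:normal} is then
\[
I+\sum_{k=1}^d\ \sum_{i_1<\dots<i_k\le t}E_{t,i_1}\cdots E_{t,i_k}.
\]
By~\eqref{eq:hatc} and finite separation rank, each entry of $E_{t,i}$ is a sum of $O(1)$ terms of the form $\phi(\hat y_i)\psi(\hat\rho_{t-i})$. Each entry of the display is therefore a constant plus $O(1)$ iterated convolutions of order at most $d$. Apply Lemma~\ref{lem:iter} and Algorithm~\ref{alg}, with $E=0$ for blanks.

\emph{Parts (c) and (d).} For (c), choose $g\in N_A$ and a nonzero entry $\lambda$ of $g-I$. For (d), choose them so that $\lambda$ is a nonzero entry of $(g-I)^d$. Restrict the gate letters to finite sets whose squares generate a group containing $(1,1,1,g)$. Restrict $v$ and $\sigma$ to $\{0,1\}^d$.

Let $\Lambda\subset\R$ be the ring generated by $1/\lambda$, the entries of the remaining transitions and their inverses, and all values that the algorithm can now load. This ring is finitely generated, so its quotient by a maximal ideal is a finite field $\F$. Running the algorithm in $\F$ gives a word RAM algorithm, with the same time bound, for a finite mixer over the affine group of $\F^d$.

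That mixer reads the image of the origin. It is reduced, because the orbit of the origin contains $0,e_1,\dots,e_d$, and an affine map is determined by its values at these points. Its interaction group $\bar N$ contains the image $\bar g$ of $g$, by using letters with $v=0$. It also contains the translation $\tau_{e_j}$ by each $e_j$. Indeed, the square of the letters $(a,0),(a,e_j),(b,0),(b,\mathbf 1)$ has the form $(x,x,x,x\tau_{e_j})$. Finally,
\begin{equation}\label{eq:comm}
[\tau_{e_j},\underbrace{\bar g,\dots,\bar g}_{r}]=\tau_{e_j(\bar g-I)^r}.
\end{equation}
The image of $\lambda$ is nonzero. So in case (c), $\bar N$ is not abelian. In case (d), no power of $\bar g-I$ vanishes and $\bar N$ is not nilpotent. Apply Theorem~\ref{thm:main}(d) and (f).

\emph{Undoable transitions.} Here we stay over $\R$. The elements $g^{\pm1}$ have switches, with $v=0$. So do $\tau_{\pm e_j}$: precede the letter square $(x,x,x,x\tau_{\pm e_j})$ by words whose square is $(x^{-1},x^{-1},x^{-1},x^{-1})$. The encodings $U,V$ from Lemma~\ref{lem:sim} therefore simulate exactly any table whose values are among these elements and $1$.

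With commutators of the form~\eqref{eq:comm}, the proofs of Theorem~\ref{thm:main}(d) and (f) use only such tables. They inspect only products $\gamma^e$, where $e$ is an integer. Now $\gamma$ is the translation by a fixed vector $\xi\ne0$, so the output is $e\xi$. For large $L$, additive error $o(1)$ determines $e$, and both reductions go through.
\end{proof}

\section{Conclusion and Further Work}
For finite mixers with invertible contributions, one computable group determines the cost of both training and inference, up to logarithmic factors. The state may be as noncommutative as one likes at no asymptotic cost, provided that the joint effect of input and filter is abelian. In that case the mixer consists of scans and ordinary convolutions. Nilpotent interaction gives further mixers with exact, truly subquadratic inference, and under randomized SETH there are no others in this class.

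Three questions remain. First, for class $2$ the only obstacle we have to near-linear time is matrix multiplication, and it disappears if the matrix multiplication exponent is $2$. Second, for transitions that are not undoable, such as strictly decaying gates, our lower bounds do not cover approximate algorithms. Third, we have not classified non-invertible contributions, and there the answer must look different. In a finite monoid where every product of three non-identity elements is zero, $O(1)$ ordinary convolutions locate the at most two contributions that matter, although the monoid need not be commutative.

\begin{thebibliography}{99}
\small
\bibitem{ahvw} A.~Abboud, T.~D. Hansen, V.~Vassilevska Williams, and R.~Williams. Simulating branching programs with edit distance and friends, or: a polylog shaved is a lower bound made. \emph{STOC}, 2016.
\bibitem{futurefill} N.~Agarwal et al. FutureFill: Fast generation from convolutional sequence models. arXiv:2410.03766, 2024.
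\bibitem{barrington} D.~A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in $\mathrm{NC}^1$. \emph{J. Comput. Syst. Sci.}, 38, 1989.
\bibitem{bst} D.~A.~M. Barrington, H.~Straubing, and D.~Th\'erien. Non-uniform automata over groups. \emph{Inf. Comput.}, 89, 1990.
\bibitem{bt} D.~A.~M. Barrington and D.~Th\'erien. Finite monoids and the fine structure of $\mathrm{NC}^1$. \emph{J. ACM}, 35, 1988.
\bibitem{beigel} R.~Beigel and J.~Tarui. On ACC. \emph{Comput. Complexity}, 4, 1994.
\bibitem{ck} D.~G. Cantor and E.~Kaltofen. On fast multiplication of polynomials over arbitrary algebras. \emph{Acta Inform.}, 28, 1991.
\bibitem{copp} D.~Coppersmith. Rapid multiplication of rectangular matrices. \emph{SIAM J. Comput.}, 11, 1982.
\bibitem{fp} M.~J. Fischer and M.~S. Paterson. String-matching and other products. In \emph{Complexity of Computation}, SIAM--AMS, 1974.
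\bibitem{fjx} N.~Fischer, C.~Jin, and Y.~Xu. Min-plus convolution lower bounds via a higher-order BSG theorem. arXiv:2610.10354, 2026.
\bibitem{fm} R.~Freese and R.~McKenzie. \emph{Commutator Theory for Congruence Modular Varieties}. Cambridge University Press, 1987.
\bibitem{gu} P.~Gawrychowski and P.~Uzna\'nski. Towards unified approximate pattern matching for Hamming and $L_1$ distance. \emph{ICALP}, 2018.
\bibitem{grazzi} R.~Grazzi et al. Unlocking state-tracking in linear RNNs through negative eigenvalues. \emph{ICLR}, 2025.
\bibitem{mamba} A.~Gu and T.~Dao. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.
\bibitem{vdh} J.~van der Hoeven. Relax, but don't be too lazy. \emph{J. Symbolic Comput.}, 34, 2002.
\bibitem{kolchin} E.~R. Kolchin. On certain concepts in the theory of algebraic matric groups. \emph{Ann. of Math.}, 49, 1948.
\bibitem{ls} T.~Lee and M.~Santha. The quantum query complexity of the semigroup product problem. arXiv:2609.39974, 2026.
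\bibitem{lvw} A.~Lincoln, V.~Vassilevska Williams, and R.~Williams. Tight hardness for shortest cycles and paths in sparse graphs. \emph{SODA}, 2018.
\bibitem{merrill} W.~Merrill, J.~Petty, and A.~Sabharwal. The illusion of state in state-space models. \emph{ICML}, 2024.
\bibitem{flash} C.-A. Oncescu, S.~Purandare, S.~Idreos, and S.~Kakade. Flash Inference: Near linear time inference for long convolution sequence models and beyond. arXiv:2410.12982, 2024.
\bibitem{hyena} M.~Poli et al. Hyena hierarchy: Towards larger convolutional language models. arXiv:2302.10866, 2023.
\bibitem{rtt} J.-F. Raymond, P.~Tesson, and D.~Th\'erien. An algebraic approach to communication complexity. \emph{ICALP}, 1998.
\bibitem{hamming} Text-to-pattern Hamming distances in time $O(n^{3/2-\epsilon})$. arXiv:2612.33667, 2026.
\bibitem{therien} D.~Th\'erien. Subword counting and nilpotent groups. In \emph{Combinatorics on Words: Progress and Perspectives}, Academic Press, 1983.
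\bibitem{ov} R.~Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. \emph{Theoret. Comput. Sci.}, 348, 2005.
\bibitem{acc} R.~Williams. Nonuniform ACC circuit lower bounds. \emph{J. ACM}, 61, 2014.
\bibitem{gla} S.~Yang, B.~Wang, Y.~Shen, R.~Panda, and Y.~Kim. Gated linear attention transformers with hardware-efficient training. \emph{ICML}, 2024.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:iter}]
Only $O(L)$ values of $t$ matter. We use induction on $k$. The case $k=1$ is ordinary convolution, which takes $\Ot(L)$ operations over any commutative ring~\cite{ck}. For $k\ge2$, cut the support of the $f^r$ into blocks of $W=\lceil L^{1/k}\rceil$ positions. Call a tuple $i_1<\dots<i_k$ \emph{local} if it lies in one block.

\emph{Local tuples.} Fix offsets $0=d_1<\dots<d_k<W$. Let $F_i=\prod_rf^r_{i+d_r}$ if $i$ and $i+d_k$ lie in the same block, and let $F_i=0$ otherwise. Let $H_s=\prod_rg^r_{s-d_r}$. The local tuples with $i_r=i_1+d_r$ contribute $\sum_iF_iH_{t-i}$ to $I_t$. There are at most $W^{k-1}$ choices of offsets, so these convolutions cost $\Ot(W^{k-1}L)=\Ot(L^{2-1/k})$.

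\emph{Other tuples.} For each block $B$ and position $t$, define an upper triangular matrix $J_{B,t}$, indexed by $\{0,\dots,k\}$. Its diagonal entries are $1$, and its $(0,k)$ entry is $0$. For all other $r<r'$, put
\[
J_{B,t}(r,r')=\sum_{\substack{i_{r+1}<\dots<i_{r'}\\ \text{in }B}}\ \prod_{j=r+1}^{r'}f^j_{i_j}\,g^j_{t-i_j}.
\]
These are iterated convolutions of order at most $k-1$. One block and $W$ consecutive values of $t$ involve fewer than $2W$ consecutive taps. By induction, all the matrices can be computed at cost
\[
\Ot\big((L/W)^2\,W^{2-1/(k-1)!}\big)=\Ot(L^{2-1/k!}).
\]
Now multiply the matrices $J_{B,t}$ over the blocks, in order. The $(0,k)$ entry of the product sums over all ways of distributing the $k$ indices, in order, among at least two blocks. It is therefore the contribution of the non-local tuples to $I_t$. These products cost $O(L^2/W)=O(L^{2-1/k})$ in total.
\end{proof}

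\begin{proof}[Proof of Lemma~\ref{lem:block}]
We use Coppersmith's theorem~\cite{copp} in the form given in~\cite{acc}: zero-one matrices of shapes $n\times n^{0.1}$ and $n^{0.1}\times n$ can be multiplied over $\Z$ in time $\Ot(n^2)$.

Pad with blanks so that $n=L/W$ is an integer, and let the taps at negative lags be blank. For $0\le j<n$ and $1\le s\le L$, put
\[
u^{(j)}=(y_{jW+1},\dots,y_{jW+W}),\qquad w^{(s)}=(\rho_{s-1},\dots,\rho_{s-W}).
\]
Then $z_t$ is the ordered product of $C(u^{(j)},w^{(t-jW)})$ over all $j$ with $jW<t$.

Each monomial is a zero-one function of $u$ times a zero-one function of $w$. So the values of one polynomial on all pairs $(u^{(j)},w^{(s)})$ form a product of two zero-one matrices, with $n$ rows, $L$ columns and inner dimension at most $n^{0.1}$. Writing these matrices takes time $O(L^{1.1}W)$. Multiplying them takes $W$ applications of Coppersmith's theorem, at cost $\Ot(Wn^2)=\Ot(L^2/W)$. Recovering all the block products and multiplying them for each $t$ takes a further $O(L^2/W)$ time.
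\end{proof}

\end{document}
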